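# Approximating Uncapacitated Single-Source Concave Cost Flows within a Factor Linear in the Width, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncapacitated single-source flow problems with arbitrary nonnegative concave arc costs. The network comes with a numbering of its vertices of width $w$. Dynamic programming along this numbering needs value functions of about $w$ variables. We show that one number per stage can replace these functions, at the loss of a factor linear in $w$. For acyclic networks in topological order we obtain the approximation ratio $w+1+\varepsilon$, and for arbitrary networks the ratio $O(w+1)$. The running times are polynomial, with no exponential dependence on $w$. The multicommodity relaxation cannot give such bounds, since its integrality gap is $\Omega(\log n)$ already for $w=3$. Under the Exponential Time Hypothesis there is a $c>0$ such that no polynomial algorithm has ratio $O(w^c)$.

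**Key words:** Uncapacitated single-source networks, Concave costs, Dynamic programming, Approximation algorithms, Pathwidth

## 1. Introduction

Let $G=(V,E)$ be a directed graph with vertices $v_0,v_1,\dots,v_n$. The *source* $v_0$ has no entering arc, and every vertex can be reached from it. Each vertex $v_j$, $j\ge1$, has a demand $q_j\ge0$ and is called a *sink* if $q_j>0$. A flow is a function $x:E\to\mathbb R_+$ with

$$\sum_{e\text{ enters }v_j}x(e)-\sum_{e\text{ leaves }v_j}x(e)=q_j,\qquad j=1,\dots,n. \tag{1}$$

Every arc has a concave cost function $f_e:\mathbb R_+\to\mathbb R_+$, given by a value oracle. Such a function is nondecreasing, and we may assume $f_e(0)=0$. The basic example is the fixed charge function

$$f_e(0)=0,\qquad f_e(x)=\alpha_ex+\beta_e\quad(x>0), \tag{2}$$

with $\alpha_e,\beta_e\ge0$. The problem is:

**(P)** Find a flow $x$ for which $\sum_{e\in E}f_e(x(e))$ is minimum.

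We write OPT for the optimal value. Running times count arithmetic operations, comparisons and oracle calls.

For $1\le\ell\le n$ let $C_\ell$ be a smallest set of vertices that meets every arc, of either direction, between $\{v_1,\dots,v_\ell\}$ and $\{v_{\ell+1},\dots,v_n\}$. The *width* of the numbered network is

$$w=\max_\ell|C_\ell|.$$

Arcs leaving the source are not counted. A path decomposition of $G-v_0$ of width $p$ gives a numbering with $w\le p$ [10].

Burkard, Dollani and Thach [3] solve (P) in acyclic networks by dynamic programming along a topological order. In stage $\ell$ they approximate a concave function $H_\ell$ which has one variable for each vertex with an arc across the $\ell$-th cut. The largest number of variables is thus at least $w$. Their method handles layered networks with two vertices per layer and more than a thousand vertices, but it needs hours for complete acyclic graphs on twenty vertices. This raises the question of what small width is worth to an algorithm that may not spend time exponential in it.

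Exact polynomial algorithms are known for lot sizing [22], for serial systems [23], for planar networks with the terminals on a fixed number of faces [6], and for grids with a fixed number of rows [1]. For related problems on graphs of bounded width, rounded dynamic programs give approximation schemes whose running time is exponential in the width [11, 15].

The known ratios for general algorithms grow with the number $k$ of sinks. Problem (P) contains the directed Steiner tree problem, and both can be approximated within $O(k^\varepsilon)$ [2, 4]. The ratio is $O(\log k)$ in undirected networks [16] and polylogarithmic in planar digraphs [5, 7]. The separator recursion behind the planar results pays on each of its logarithmically many levels, so its ratio does not stay bounded even when the separators do. To our knowledge, no algorithm for (P) was known whose running time is polynomial in both $n$ and $w$ and whose ratio depends on $w$ alone.

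In this paper we give such algorithms, for arbitrary demands and concave costs.

- If every arc $(v_i,v_j)$ has $i<j$, the ratio is $w+1+\varepsilon$ (Theorem 3.1).
- For an arbitrary numbered network, the ratio is $O(w+1)$ (Theorem 4.1).

Suppose, for example, that the vertices other than $v_0$ form layers of at most $r$ vertices, and that arcs between them join equal or adjacent layers. Numbering layer by layer gives $w\le r$. Hence the layered networks of [3] can be approximated within $r+1+\varepsilon$. Production and distribution planning for $r$ facilities, with backlogging and arbitrary shipments within a period, can be approximated within $O(r)$. Neither ratio depends on the number of layers or periods.

The main idea is to spread a lower bound on OPT over the stages, so that every sink has a path whose costs can be paid from the stages that the path spans. Different sinks may use the same money. They cannot do so too often, because at most $w$ disjoint paths cross any cut.

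Section 2 reduces (P) to fixed charges and defines these budgets. Section 3 treats acyclic networks and Section 4 networks with cycles. Section 5 contains two lower bounds, and Section 6 states what remains open.

## 2. Linear approximations and budgets

Problem (P) has an optimal flow whose support is a tree directed away from $v_0$ [6, 23]. Every arc of this tree carries the total demand of some set of sinks. The following observation keeps our running times independent of the size of the numbers.

**LEMMA 2.1.** *Let $0<d_1\le\dots\le d_k$ and $D_i=d_1+\dots+d_i$. The sum of any nonempty subfamily of the $d_i$ lies in one of the intervals $[D_i/2,D_i]$.*

*Proof.* Let $x$ be such a sum, put $D_0=0$, and choose $i$ with $D_{i-1}<x\le D_i$. Some summand has index at least $i$. Hence $x\ge\max\{D_{i-1},d_i\}\ge D_i/2$. □

The next reduction is standard, see Magnanti and Stratila [14].

**LEMMA 2.2.** *Let $0<\varepsilon\le1$. In time polynomial in $|E|$ and $1/\varepsilon$, each arc can be replaced by $O(n/\varepsilon)$ parallel arcs with costs (2), so that*

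*(i) the optimal value grows by a factor of at most $1+\varepsilon$;*

*(ii) merging the parallel arcs again does not increase the cost of any flow.*

*Proof.* By Lemma 2.1, $O(n/\varepsilon)$ intervals $[y,(1+\varepsilon)y]$ with $y>0$ cover all positive sums of demands. For each interval let $g$ be the affine function that agrees with $f_e$ at both ends. Its coefficients are nonnegative. Outside the interval $f_e\le g$, and inside it

$$g(x)\le f_e(x)\le(1+\varepsilon)f_e(y)\le(1+\varepsilon)g(x).$$

Introduce a copy of $e$ with cost $(1+\varepsilon)g(x)$ for $x>0$. For (i), send each arc flow of an optimal tree over a copy whose interval contains it. Claim (ii) holds because each copy costs at least $f_e$, and $f_e$ is subadditive. □

Parallel arcs do not change the width. From now on all costs have the form (2).

A *route* to $v_j$ is a directed walk $P=(u_0,u_1,\dots,u_k)$ with $u_0=v_0$, $u_k=v_j$ and $k\le n$. Its *price* $\alpha(P)$ is the sum of the unit costs $\alpha_e$ along it. A *section* of $P$ is a final part $S=(u_i,\dots,u_k)$ with $1\le i\le k$. We write $\beta(S)$ for the sum of the fixed charges on the arcs by which $P$ enters $u_i,\dots,u_k$. Further, $I(S)$ is the smallest interval of integers that contains the numbers of all vertices of $S$. Always $j\in I(S)$.

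A *budget* is a vector $\mu\in\mathbb R_+^n$. Put $\mu(I)=\sum_{\ell\in I}\mu_\ell$ and $|\mu|=\sum_{\ell=1}^n\mu_\ell$. A route $P$ to a sink $v_j$ is *$\mu$-affordable* if

$$\beta(S)+q_j\alpha(P)\le\mu(I(S))\qquad\text{for every section }S\text{ of }P. \tag{3}$$

Taking $S=(v_j)$ shows that in this case

$$q_j\alpha(P)\le\mu_j. \tag{4}$$

Fix an optimal tree, and let $T_j$ be its path to the sink $v_j$. Put $a_j=q_j\alpha(T_j)$ for sinks and $a_j=0$ otherwise. Let $b_j$ be the fixed charge of the tree arc entering $v_j$, or $0$ if there is none. Then $\mu^*=a+b$ satisfies $|\mu^*|=\mathrm{OPT}$, and every $T_j$ is $\mu^*$-affordable.

Both algorithms first compute a budget of size $O(\mathrm{OPT})$ together with affordable routes. They then combine parts of these routes into a flow.

## 3. An approximation method for acyclic networks

In this section every arc $(v_i,v_j)$ has $i<j$.

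**THEOREM 3.1.** *For an acyclic network with a topological numbering of width $w$, and for $0<\varepsilon\le1$, a flow of cost at most $(w+1+\varepsilon)\,\mathrm{OPT}$ for (P) can be found in time polynomial in $|E|$ and $1/\varepsilon$.*

In place of the function $H_\ell$ of [3] we compute a single number $M_\ell$. The budget will be $\mu_\ell=M_\ell-M_{\ell-1}$. Each path $P$ starting at $v_0$ gets a label $\tau(P)$. The trivial path has label $0$, and appending an arc $e$ with head $v_j$ gives

$$\tau(P+e)=\max\{\tau(P),M_{j-1}\}+\beta_e. \tag{5}$$

Unfolding (5) for a path $P$ to $v_j$, $j\ge 1$, yields

$$\tau(P)=\max\{M_{i-1}+\beta(S)\mid S\text{ a section of }P,\ I(S)=[i,j]\}. \tag{6}$$

Thus $\tau(P)$ estimates from below what a solution using $P$ has spent on reaching $v_j$.

**Budget Method.**

*Initialization.* Put $\delta=\varepsilon/(2n)$ and $M_0=0$. Let $\mathcal L_0$ consist of the trivial path.

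*Forward pass.* For $j=1,\dots,n$:

- **Step 1.** Form all paths $P+e$ with $e=(v_i,v_j)\in E$ and $P\in\mathcal L_i$, and compute their labels.
- **Step 2.** Split these paths into groups as follows. If $p$ is the least price of a path not yet grouped, the next group consists of all ungrouped paths of price at most $(1+\delta)p$. Let $\mathcal L_j$ contain one path of least label from each group.
- **Step 3.** If $q_j=0$, put $M_j=M_{j-1}$. Otherwise put
$$M_j=\min\{\tau(P)+q_j\alpha(P)\mid P\in\mathcal L_j\}, \tag{7}$$
and let $P_j$ attain the minimum.

*Backward pass.* Place a marker $j$ on each sink $v_j$. For $\ell=n,\dots,1$, if there are markers on $v_\ell$:

- **Step 4.** The *winner* at $v_\ell$ is a marker $j$ on $v_\ell$ for which the part of $P_j$ from $v_0$ to $v_\ell$ has least price. Select the arc by which $P_j$ enters $v_\ell$, move the winner to its tail, and delete the other markers on $v_\ell$.

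The selected arcs form a tree rooted at $v_0$ that contains all sinks. The output is the flow on this tree.

Step 2 is the usual trimming for bicriterion paths, cf. Hansen [8]. The analysis consists of three lemmas.

**LEMMA 3.2.** *Each list $\mathcal L_j$ has $O(|E|/\delta)$ elements. For every path $P$ from $v_0$ to $v_j$ there is a $P'\in\mathcal L_j$ with $\tau(P')\le\tau(P)$ and $\alpha(P')\le(1+\delta)^j\alpha(P)$.*

*Proof.* By Lemma 2.1, applied to the unit costs, the positive prices of paths lie in at most $|E|$ intervals of the form $[y,2y]$. The least positive prices of different groups differ by a factor greater than $1+\delta$. This bounds the number of groups.

The second claim is trivial for $j=0$. Let $P=Q+e$, where $Q$ ends in $v_i$, and take $Q'\in\mathcal L_i$ by induction. The path $Q'+e$ is formed in Step 1. Its label is at most $\tau(P)$ by (5), and its price is at most $(1+\delta)^{i}\alpha(P)$. The path kept from its group has the required properties, since $i<j$. □

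**LEMMA 3.3.** *The vector $\mu$ is a budget, every $P_j$ is $\mu$-affordable, and $|\mu|=M_n\le(1+\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Every path to $v_j$ has label at least $M_{j-1}$, so $\mu_j\ge0$. If $S$ is a section of $P_j$ with $I(S)=[i,j]$, then (6) and (7) give

$$M_{i-1}+\beta(S)+q_j\alpha(P_j)\le M_j.$$

This is (3).

Let $O_j=\sum_{\ell\le j}\bigl(b_\ell+(1+\varepsilon)a_\ell\bigr)$. We show $M_j\le O_j$ by induction. Only the case of a sink $v_j$ needs an argument. For a section $S$ of $T_j$ with $I(S)=[i,j]$ we have

$$M_{i-1}+\beta(S)\le O_{i-1}+b_i+\dots+b_j\le O_{j-1}+b_j.$$

Hence $\tau(T_j)\le O_{j-1}+b_j$. Since $(1+\delta)^n\le1+\varepsilon$, Lemma 3.2 gives

$$M_j\le\tau(T_j)+(1+\varepsilon)q_j\alpha(T_j)\le O_j.$$

Finally, $O_n\le(1+\varepsilon)\,\mathrm{OPT}$. □

**LEMMA 3.4.** *The output costs at most $(w+1)|\mu|$.*

*Proof.* Let $\pi(v)$ be the price of the path to $v$ in the selected tree, and let $\pi_j(v)$ be the price of $P_j$ up to $v$. We claim that $\pi(v_\ell)\le\pi_j(v_\ell)$ whenever marker $j$ visits $v_\ell$. This is clear for $\ell=0$. For $\ell\ge1$, let $j'$ be the winner at $v_\ell$ and let $e=(u,v_\ell)$ be the selected arc. Marker $j'$ visits $u$, so by induction

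$$\pi(v_\ell)=\pi(u)+\alpha_e\le\pi_{j'}(u)+\alpha_e=\pi_{j'}(v_\ell)\le\pi_j(v_\ell).$$

In particular, $\pi(v_j)\le\alpha(P_j)$ for every sink.

Let $S_j$ consist of the vertices at which marker $j$ wins. The sets $S_j$ are pairwise disjoint, and each is empty or a section of $P_j$. Put $I_j=I(S_j)$ if $S_j$ is nonempty. Otherwise put $I_j=\{j\}$ and $\beta(S_j)=0$. By (3) and (4) the output costs at most

$$\sum_{j:\,q_j>0}\bigl(\beta(S_j)+q_j\alpha(P_j)\bigr)\le\sum_{j:\,q_j>0}\mu(I_j).$$

Suppose that $\ell\in I_j$ and $j\ne\ell$. Then $S_j$ contains both ends of an arc from $\{v_1,\dots,v_\ell\}$ to $\{v_{\ell+1},\dots,v_n\}$, and hence a vertex of $C_\ell$. By disjointness this happens for at most $w$ sinks. So each $\ell$ lies in at most $w+1$ of the intervals $I_j$. □

*Proof of Theorem 3.1.* Apply Lemma 2.2 and then the Budget Method. The running time is polynomial by Lemma 3.2. By Lemmas 3.3 and 3.4 the ratio is at most $(1+\varepsilon)^2(w+1)$. Since $w\le n$, it suffices to run the method with $\varepsilon/(3n+3)$ in place of $\varepsilon$. □

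The method does not need to know the sets $C_\ell$. It also certifies its own guarantee, since $M_n/(1+\varepsilon)^2$ is a lower bound for the original problem.

The analysis is almost sharp. Take $k$ sinks, each adjacent to a private depot that costs $1$ to reach. Add a common depot, adjacent to all sinks, that costs slightly more. Let all other costs be zero and number the depots first. Then $w=k$, and the method uses all $k$ private depots.

## 4. Networks with cycles

If arcs may point backwards, a route can draw on the budget on both sides of its sink. A single forward pass then no longer determines the budget.

**THEOREM 4.1.** *For an arbitrary network with a numbering of width $w$, a flow of cost $O(w+1)\cdot\mathrm{OPT}$ for (P) can be found in time polynomial in $|E|$.*

The proof needs four lemmas. We use the elementary fact that every finite family of intervals has a subfamily with the same union in which no point is covered more than twice. Indeed, among three intervals with a common point, one lies in the union of the other two. We call such a subfamily a *thin cover*.

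**LEMMA 4.2.** *Given a budget $\mu$ and a $\mu$-affordable route $P_j$ for every sink, a flow of cost at most $6(w+1)|\mu|$ can be found in polynomial time.*

*Proof.* Split the sinks into classes. If $p$ is the least price $\alpha(P_j)$ of a sink not yet classified, the next class consists of all unclassified sinks with $\alpha(P_j)\le2p$. Let $p_1,p_2,\dots$ be the successive values of $p$. Then $p_{s+1}>2p_s$.

We buy arcs and keep the set $R$ of vertices reached by them, starting with $R=\{v_0\}$. The classes are treated in order. While the current class has sinks outside $R$, we perform the following round.

For every such sink $v_j$ let $S_j$ be the longest section of $P_j$ that avoids $R$. Let $U$ be the union of the intervals $I(S_j)$, and choose a thin cover from them. For each chosen section buy the arcs counted in $\beta(S_j)$, and add its vertices to $R$. The vertex preceding a section lies in $R$, so these vertices are indeed reached. By (3) the fixed charges of the round are at most $2\mu(U)$.

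If $\ell\in U$, some chosen section contains $v_\ell$ or has vertices on both sides of the $\ell$-th cut. So the round adds a new vertex of $C_\ell\cup\{v_\ell\}$ to $R$. Consequently each $\ell$ belongs to $U$ in at most $w+1$ rounds of the whole procedure. The fixed charges therefore total at most $2(w+1)|\mu|$.

Consider a sink that is still outside $R$ before the last round of its class. Its number belongs to $U$ in every round of that class, so a class needs at most $w+1$ rounds. Now measure distances by the unit costs of the bought arcs. A round for class $s$ increases the largest distance from $v_0$ to a vertex of $R$ by at most $2p_s$. A sink $v_j$ of class $s$ is thus reached at a price of at most

$$(w+1)(2p_1+\dots+2p_s)\le4(w+1)p_s\le4(w+1)\alpha(P_j).$$

Send all demands along cheapest paths of bought arcs. By (4) the unit costs contribute at most $4(w+1)|\mu|$. □

**LEMMA 4.3.** *There is a polynomial test which, given a budget $\mu$ and a sink $v_j$ with $\mu_j>0$, either succeeds and returns a $3\mu$-affordable route to $v_j$, or fails. It fails only if there is no $\mu$-affordable route to $v_j$.*

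*Proof.* Put $\hat\alpha_e=\lfloor nq_j\alpha_e/\mu_j\rfloor$. We look for a route $P$ with

$$\hat\alpha(P)\le n,\qquad\beta(S)\le\mu(I(S))\ \text{ for all sections }S. \tag{8}$$

By (3) and (4), every $\mu$-affordable route satisfies (8). Conversely, a route has at most $n$ arcs, so (8) implies $q_j\alpha(P)\le2\mu_j$. Then $P$ is $3\mu$-affordable.

To decide (8), grow walks backwards from $v_j$. The state of a walk consists of its first vertex, the interval $I$ spanned by its vertices, its number of arcs and its value of $\hat\alpha$. The last two entries are at most $n$. An arc may be put in front if the total fixed charge, including that of the new arc, is at most $\mu(I)$. For each of the $O(n^5)$ states it suffices to keep a walk of least total fixed charge. □

The next lemma says that the failing sinks never hold much of the budget. Its proof is the covering argument used for the one-dimensional Hardy–Littlewood maximal inequality.

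**LEMMA 4.4.** *Let $\mu$ be any budget, and let $J$ be the set of numbers of the sinks that have no $\mu$-affordable route. Then $\mu(J)\le2\,\mathrm{OPT}$.*

*Proof.* For $j\in J$ the path $T_j$ is $\mu^*$-affordable but not $\mu$-affordable. So there is an interval $I_j\ni j$ with $\mu(I_j)<\mu^*(I_j)$. Summing over a thin cover gives $\mu(J)\le2|\mu^*|$. □

We shall produce several budgets, each adequate for only some of the sinks. They can be merged at a constant multiple of their *average* size.

**LEMMA 4.5.** *Let $\mu^1,\dots,\mu^K$ be budgets, where $K$ is a multiple of $8$. In polynomial time one can find a budget $\mu$ with*

$$|\mu|\le\frac{16}{K}\sum_{t=1}^K|\mu^t|$$

*and the following property. For each $j$, all but fewer than $K/4$ of the indices $t$ satisfy*

$$\mu^t(I)\le\mu(I)\qquad\text{for every interval }I\ni j. \tag{9}$$

*Proof.* Regard each $\mu^t$ as the arrivals to a queue, and give all queues the same service $\lambda$. Put $z_0^t=0$. For $j=1,\dots,n$ let $\lambda_j$ be the $(K/8)$-th largest of the $K$ numbers $z^t_{j-1}+\mu_j^t$, and apply Lindley's recursion [12]

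$$z_j^t=\max\{0,\ z_{j-1}^t+\mu_j^t-\lambda_j\}.$$

In step $j$ at least $K/8$ queues lose the full amount $\lambda_j$. Hence $(K/8)|\lambda|\le\sum_t|\mu^t|$. Moreover, $z_j^t>0$ for fewer than $K/8$ indices $t$. For all $i\le j$ we have $z_j^t\ge\mu^t([i,j])-\lambda([i,j])$. So every other index $t$ satisfies

$$\mu^t([i,j])\le\lambda([i,j])\qquad\text{for all }i\le j.$$

The same construction from right to left gives a vector $\rho$ with the corresponding properties for the intervals $[j,k]$. Put $\mu=\lambda+\rho$. If $t$ is exceptional for $j$ in neither construction, then for $i\le j\le k$

$$\mu^t([i,k])\le\lambda([i,j])+\rho([j,k])\le\mu([i,k]).\qquad\square$$

*Proof of Theorem 4.1.* Apply Lemma 2.2 with $\varepsilon=1$. By shortest path computations find

$$L=\max_{j:\,q_j>0}\ \min_{P}\ \sum_{e\in P}(\beta_e+q_j\alpha_e),$$

where $P$ ranges over the paths from $v_0$ to $v_j$. Then $L\le\mathrm{OPT}$. If $L=0$, the minimizing paths give a flow of cost zero. So let $L>0$, and put $\bar h=\lceil\log_2n\rceil$ and $K=8(\bar h+1)$.

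Each sink $v_j$ has a level $h_j$, initially $0$. For $t=1,\dots,K$ do the following.

- Put $\mu_j^t=2^{h_j}L/n$ for the sinks, and $\mu_j^t=0$ elsewhere.
- Apply the test of Lemma 4.3 to every sink, with the budget $\mu^t$.
- If $v_j$ fails, increase $h_j$ by one. If it succeeds, store the route and replace $h_j$ by $\max\{h_j-1,0\}$.

A sink with $\mu_j^t\ge L$ has a $\mu^t$-affordable route, so no level exceeds $\bar h$. The failures of a sink therefore outnumber its successes by at most $\bar h$. Hence every sink succeeds at least $(K-\bar h)/2>K/4$ times.

Next we bound the budgets. Fix a sink and a level $h\ge1$. Before the first success at level $h$, and between any two such successes, there is a failure at level $h-1$. At that failure the sink holds half as much. Successes at level $0$ contribute $L/n$ each. Therefore

$$\sum_{t=1}^K\mu_j^t\le3\sum_{t:\ v_j\text{ fails}}\mu_j^t+\frac{KL}{n}.$$

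Summing over the sinks and applying Lemma 4.4 for each $t$, we obtain

$$\sum_{t=1}^K|\mu^t|\le6K\cdot\mathrm{OPT}+KL\le7K\cdot\mathrm{OPT}.$$

Lemma 4.5 now gives a budget $\mu$ with $|\mu|\le112\,\mathrm{OPT}$. For each sink there is an index $t$ at which it succeeds and (9) holds. The route stored at that index is $3\mu^t$-affordable, and by (9) it is $3\mu$-affordable. Lemma 4.2, applied to $3\mu$, completes the proof. □

We have not tried to optimize the constant. The theorem includes undirected networks, since an edge can be replaced by two opposite arcs.

## 5. Lower bounds

The customary strong bound for costs (2) is the *multicommodity relaxation*, see [20]. It has a variable $y_e\in[0,1]$ for each arc and a unit flow $g^j\le y$ from $v_0$ to each sink $v_j$, and it minimizes

$$\sum_e\beta_ey_e+\sum_jq_j\sum_e\alpha_eg_e^j.$$

We first show that our ratios cannot be proved against this bound.

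**THEOREM 5.1.** *There are acyclic fixed charge networks with topological numberings of width at most $3$, and with data of polynomial encoding length, on which the multicommodity relaxation has integrality gap $\Omega(\log n)$.*

*Proof.* Let $N=2^h$ with $h\ge1$. All costs not mentioned below are zero. Take a directed path $d_1,\dots,d_{2N}$. The sinks are the vertices $d_p$ with $N<p\le2N$, and $d_p$ has demand $N^{4p}$.

We say that an arc *expires at* $c$ if its unit cost is $N^{-4c-2}$. Sending the demand of $d_p$ over this arc costs at most $N^{-2}$ if $p\le c$. If $p>c$ it costs at least $N^2$, and we call the arc expired for $d_p$.

For each $t=1,\dots,2N$ add a ladder with vertices $u_1,u_1',\dots,u_N,u_N'$ and the following arcs:

- $(v_0,u_1)$, and $(u_i',u_{i+1})$ for $i<N$;
- the *rungs* $(u_i,u_i')$, each with fixed charge $1$;
- $(u_i,u_{i+1})$ and $(u_i',u_{i+1}')$ for $i<N$, expiring at $t-1+r_i/2$, where $r_i$ is the denominator of $i/N$ in lowest terms;
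- $(u_N',d_t)$, expiring at $t-1+N$.

Number the ladders one after the other, each in the order listed and followed by $d_t$. The width is at most $3$, and $n=2N(2N+1)$.

The *age* of ladder $t$ for the sink $d_p$ is $a=p-t+1$. Without expired arcs, $d_p$ can use only ladders of age $1\le a\le N$. Put $s=\lceil\log_2a\rceil$. The two expiring arcs at position $i$ have expired exactly if $r_i\le2^s$, that is, if $i$ is a multiple of $N/2^s$. They cut the ladder into $2^s\ge a$ blocks. A path without expired arcs enters each block at an unprimed vertex and leaves it at a primed vertex, so it uses a rung of every block.

Consider a tree solution. If some sink is supplied over an arc expired for it, the cost is at least $N^2$. Otherwise a ladder with $r$ used rungs supplies only sinks for which its age is at most $r$, and there are at most $r$ of these. Hence $\mathrm{OPT}\ge N$.

For the relaxation put $\xi=2/(h+2)$. Let $y_e=\xi/N$ on the rungs and $y_e=1$ elsewhere. For $a=1,\dots,N$, each sink draws $\xi2^{-s}$ from the ladder of age $a$, with $s$ as above. This flow avoids expired arcs and is spread evenly over the $N/2^s$ rungs of each block, so it respects $y$. Its total value is

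$$\xi\sum_{a=1}^N2^{-\lceil\log_2a\rceil}=\xi(1+h/2)=1.$$

The fixed charges amount to $2N\xi$. Every path has at most $N$ expiring arcs, so the unit costs of all $N$ sinks amount to at most $1$. The relaxation therefore has value at most $4N/(h+2)+1$. □

On these networks the bound of Section 3 is within a factor $4+\varepsilon$ of the optimum.

Our second result is that the ratio has to grow as a power of $w$. We assume the Exponential Time Hypothesis (ETH): 3SAT formulas of size $N$ cannot be decided in time $2^{o(N)}$. Nelson [18] proved a subpolynomial bound of this kind for set cover, in terms of the number of sets, under a weaker assumption. The reduction below follows the pattern of Lund and Yannakakis [13] and uses the codes of Kautz and Singleton [9].

A *label cover* instance consists of a bipartite graph $(X,F)$, an alphabet $\Sigma$, and a set of allowed pairs of labels for each edge. We use the following consequence of the main theorem of Moshkovitz and Raz [17]. For any $\eta>0$, which may depend on $N$, a 3SAT formula of size $N$ can be transformed into a label cover instance with

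$$|X|,|F|\le(N/\eta)^{O(1)},\qquad\log|\Sigma|\le(1/\eta)^{O(1)},$$

in time polynomial in $N$, $1/\eta$ and $|\Sigma|$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than $\eta|F|$ edges.

**THEOREM 5.2.** *Assume ETH. There is a constant $c>0$ such that no polynomial algorithm approximates (P) within $O(w^c)$. This holds even for acyclic networks in topological order, with costs (2), all $\alpha_e=0$, and demands in $\{0,1\}$.*

*Proof.* Let $t=\lceil N^\gamma\rceil$ for a small constant $\gamma>0$, and construct the label cover instance for $\eta=1/(4t^2)$. Put $g=\lceil\log_2|\Sigma|\rceil$ and choose a prime $p$ with $tg<p\le2tg$. Assign distinct polynomials of degree at most $g$ over $\mathbb F_p$ to the labels, and let $Z_\sigma\subseteq\mathbb F_p^2$ be the graph of the polynomial of $\sigma$. Each graph has $p$ points, and two graphs share at most $g$. So no $Z_\sigma$ is covered by $t$ of the others. For $\Lambda\subseteq\Sigma$ write $Z(\Lambda)=\bigcup_{\sigma\in\Lambda}Z_\sigma$.

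The network has three parts. Arcs whose cost is not stated are free.

- For each $x\in X$ and $z\in\mathbb F_p^2$ there is a directed path, the *rail* $(x,z)$. An arc with fixed charge $t|F|$ leads from $v_0$ to its first vertex.
- For each $x\in X$ and $\sigma\in\Sigma$ there is a *depot* $(x,\sigma)$, reached from $v_0$ at the fixed charge $\deg x$. Every rail has one further vertex for each depot. The depot $(x,\sigma)$ has arcs to its own vertices on the rails $(x,z)$ with $z\in Z_\sigma$.
- For each edge $xy\in F$, and each two lists $\Lambda,\Lambda'\subseteq\Sigma$ of size at most $t$ that contain no allowed pair for this edge, there is a sink with demand $1$. It has arcs from the last vertices of the rails $(x,z)$ with $z\notin Z(\Lambda)$, and of the rails $(y,z)$ with $z\notin Z(\Lambda')$.

Number the first vertices of the rails first, then each depot followed by its rail vertices, and the sinks last. Every cut is covered by the latest depot and the latest vertex of each rail. Thus $w\le|X|p^2+1\le N^\kappa$ for a constant $\kappa$. The network can be built in time $N^{O(1)}|\Sigma|^{O(t)}$, which is $2^{O(\sqrt N)}$ if $\gamma$ is small enough.

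Suppose that a labeling satisfies all edges, and use its depots, at cost $2|F|$. For any sink, the label of $x$ is not in $\Lambda$ or the label of $y$ is not in $\Lambda'$. The graph of that label has a point not covered by the corresponding list, and the rail of this point supplies the sink. So $\mathrm{OPT}\le2|F|$.

Conversely, suppose that a flow costs less than $t|F|/2$. It uses no arc from $v_0$ to a rail. Let $\Lambda_x$ be the set of labels $\sigma$ for which it uses the depot $(x,\sigma)$. Since $\sum_x|\Lambda_x|\deg x<t|F|/2$, more than half of the edges have lists of size at most $t$ at both ends. For each such edge the two lists contain an allowed pair, because otherwise their sink would not be supplied. Choosing labels at random from the lists satisfies more than $|F|/(2t^2)>\eta|F|$ edges in expectation. So the formula is satisfiable.

A ratio smaller than $t/4$ therefore decides satisfiability. For $c<\gamma/\kappa$, a polynomial algorithm with ratio $O(w^c)$ would solve 3SAT in time $2^{O(\sqrt N)}$, contradicting ETH. □

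## 6. Conclusions

Small width helps in problem (P) even when no time exponential in the width is available. In acyclic networks, the scalar recursion (7) and one backward pass give a flow and a lower bound that differ by a factor of at most $w+1+\varepsilon$. With cycles the factor is $O(w+1)$. The multicommodity relaxation, although exact for the classical lot sizing problem [19], has no such guarantee.

Under ETH, the best ratio attainable in polynomial time thus lies between two powers of $w$. We have not determined the exponent. Our arguments also depend on the linear order of the stages. We do not know whether, for arbitrary demands and concave costs, an algorithm polynomial in both the size and the treewidth [21] of the network can attain a ratio that depends on the treewidth alone.
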